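# The Breakdown Point of Inference on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent trees are a standard model of hierarchical data, so it is important to know how much tampering inference on them can withstand. We study an attacker who sees a broadcast process and rewrites any $B$ leaves, and a defender who must then infer the root. For symmetric binary channels, we determine the optimal robust advantage on every finite tree, with arbitrary edge noise, up to universal constant factors in the advantage and the budget. One convex quadratic program yields both the attack and the defense. For general finite channels on the $d$-ary tree of depth $n$, we prove a sharp threshold at $\beta^{n+o(n)}$ corruptions for every channel above the Kesten–Stigum bound, and for some below it. We show that $\beta=d\alpha-O(\sqrt{d\log d})$, where $\alpha$ is the best decay rate of a Markovian coupling. Thus, unlike robustness to heavy random noise, adversarial robustness is not governed by the second eigenvalue. A three-state channel whose second eigenvalue is zero withstands $(d/3-O(\sqrt{d\log d}))^n$ corruptions.

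## 1 Introduction

Broadcast processes on trees underlie phylogenetics, community detection, and hierarchical models of language and images. A label at the root is copied noisily down the edges, and a learner infers it from the leaves. On clean data, belief propagation (BP) solves this problem exactly. However, some observations may have been altered on purpose. To trust the inferred label, we need to know its *breakdown point*: the number of altered leaves at which it can no longer be recovered.

The attacker must make different roots produce nearly the same data. Changing many leaves is not enough, since the output must also have the right correlations at every scale. The defender must combine many weak clues without depending too much on any small set of them. The Bayes rule need not have this property.

Hopkins and Li (2024) introduced adversarially robust inference on trees. For the symmetric binary channel with small correlation $\theta$ on a regular tree of depth $n$, they showed that corrupting a $\theta^{O(n)}$ fraction of the leaves erases the root. Their defenses concern attackers whose corruptions are randomly placed or evenly spread. This leaves the breakdown point against an unrestricted attacker undetermined. On a homogeneous tree with a symmetric binary channel, a standard coupling and a second moment calculation locate it at $(d\theta)^n$. As we will see, the natural extensions of that answer are wrong by polynomial factors, both for unequal edges and for larger alphabets.

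**Our Contributions.** For symmetric binary channels, we solve the problem on every tree (Theorem 1). Price each leaf at its correlation with the root. Up to universal constants, corrupting $B$ leaves on average is as harmful as *deleting* the worst fixed set of leaves of total price $B$. The optimal defense is a clipped weighted vote. For trees with unequal edges, this gives an explicit exponent with a second phase transition above the Kesten–Stigum bound (Corollary 1). On homogeneous trees, we recover the full posterior at every budget below the breakdown scale, all the way down to that bound (Corollary 2). At large degree, BP itself fails at a polynomially smaller budget.

For general channels on regular trees, we prove that the breakdown point has a sharp exponent whenever a transport growth rate $\beta$ exceeds $\sqrt d$ (Theorem 2). We identify $\beta$ at large degree through a Markov decision process (MDP) on pairs of states. We also give an efficient attack and an efficient defense whose rates agree to first order in $d$.

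### 1.1 Related Work

Kesten and Stigum (1966) showed that counting leaves recovers information about the root when $d|\lambda|^2>1$, where $\lambda$ is the channel's second eigenvalue. Evans et al. (2000) treated binary channels on general trees using weighted votes and electrical networks. Pemantle and Peres (2010) settled the critical case. Mossel (2001) and Mossel and Peres (2003) showed that recursive estimators can succeed below the Kesten–Stigum bound. Our decoder for general channels is an error-correcting version of their recursive approach.

Afterward, several works considered noisy leaves. Janson and Mossel (2004) showed that $\lambda$ determines robustness to arbitrarily strong random noise, and Lee (2026) studied growing alphabets. Mossel, Neeman, and Sly (2016) and Yu and Polyanskiy (2022) showed that such noise does not reduce the limiting accuracy in the binary model. Moitra, Perry, and Wein (2016) studied monotone attackers who alter the tree itself. The closest work is that of Hopkins and Li (2024), whose top-down coupling attack we refine.

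Optimal robust error can always be written as an optimal transport problem (Bhagoji, Cullina, and Mittal 2019; Pydi and Jog 2020), but here that problem has exponential size. Our MDP has the Bellman operator used for bisimulation metrics and bicausal transport (Ferns, Panangaden, and Precup 2004; Moulos 2021). Burdzy and Kendall (2000) studied when Markovian couplings attain the spectral rate.

## 2 Corruption Model

**Broadcasting.** Consider a finite tree with root $o$ and leaf set $L$. Each vertex $v$ has a state $\sigma_v$ in a finite alphabet $\Sigma$. Given a vertex's state, its children draw their states independently through the channels on their edges. We write $\mathbb E_a$ for expectation given $\sigma_o=a$. We study two models.

1. (*Binary Model*) The tree is arbitrary, $\Sigma=\{\pm1\}$, and the root is uniform. A vertex $v$ copies its parent with probability $(1+\theta_v)/2$, where $\theta_v\in(0,1)$.
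2. (*General Model*) The tree is $d$-ary with depth $n$, where $d\ge2$. Every edge carries the same irreducible, aperiodic channel $M$ on $q\ge2$ states. We write $M_a$ for row $a$, and $\lambda$ for an eigenvalue of largest modulus other than $1$.

**Attacker Constraints.** The attacker sees every state and outputs $Y\in\Sigma^L$, possibly at random. It has *hard budget* $B$ if $Y$ and $\sigma_L$ always differ in at most $B$ places. It has *mean budget* $B$ if they differ in at most $B$ places on average, for each value of the root.

**Definition 1 (Robust Advantage).** A defense is a function $f:\Sigma^L\to[0,1]$. The robust advantage is
$$\Delta(B)=\max_{a,b\in\Sigma}\ \sup_f\ \inf_{\text{attacks}}\big(\mathbb E_af(Y)-\mathbb E_bf(Y)\big),$$
where attacks have hard budget $B$. We write $\overline\Delta(B)$ for the version with mean budgets.

In the binary model, $(1+\Delta(B))/2$ is the best guaranteed probability of guessing the root. An attack with mean budget $\eta B$ can be cancelled whenever it would change more than $B$ leaves. Markov's inequality then gives the following.

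**Observation 1.** For all $B>0$ and $\eta\ge0$, we have $\overline\Delta(B)\le\Delta(B)\le\overline\Delta(\eta B)+2\eta$.

**Definition 2 (Breakdown Rate).** A family of trees indexed by depth $n$ has breakdown rate $b^*$ if $\Delta_n(b^n)\to0$ for every $b>b^*$, and $\liminf_n\Delta_n(b^n)>0$ for every $0<b<b^*$.

## 3 Optimal Attacks

**Binary Channels.** Let $\Theta_v=\mathbb E[\sigma_o\sigma_v]$, which is the product of the correlations on the path to $v$. Write $\Theta(A)=\sum_{v\in A}\Theta_v$, and let $C_{uv}=\mathbb E[\sigma_u\sigma_v]$ for leaves $u,v$. The standard monotone coupling converts one root into the other by changing $\Theta(L)$ leaves on average. This is wasteful if much of that cost goes to leaves that reveal almost nothing.

**Definition 3 (Residual Information).** For $U\subseteq L$ and $B\ge0$, let
$$\ell(U)=\max_{w\ge0,\ \operatorname{supp}w\subseteq U}\big(2\,w\cdot\Theta-w^\top Cw\big),\qquad \Gamma(B)=\min_{A\subseteq L:\ \Theta(A)\le B}\ell(L\setminus A).$$

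Thus $\ell(U)$ is the fraction of the root's variance explained by nonnegative linear regression on $U$. Optimizing the scale of $w$ shows that it is also the maximum of $(w\cdot\Theta)^2/w^\top Cw$.

The attacker can keep the leaves outside $A$ and run the coupling *conditionally on their values*. Conditioning never makes the coupling more expensive, and the rewritten leaves give no further evidence about the root.

**Proposition 1.** *For every $A\subseteq L$, there is a linear-time attack with mean budget $\Theta(A)$ that holds every defense to advantage at most $\sqrt{2\ell(L\setminus A)}$.*

**General Channels.** With more states, the attacker has many ways to couple each edge. A choice that creates few disagreements now may create ones that persist for longer. This is a planning problem.

**Definition 4 (Pair MDP).** The states are pairs $(a,b)\in\Sigma^2$. An action is a coupling $\pi$ of $M_a$ and $M_b$, from which the next state is drawn. The terminal cost is $D_0(a,b)=\mathbf 1\{a\ne b\}$. The Bellman operator and the coupling rate are
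$$(KD)(a,b)=\min_\pi\sum_{c,c'}\pi(c,c')D(c,c'),\qquad \alpha=\lim_{n\to\infty}\|K^nD_0\|_\infty^{1/n}.$$

Backward induction gives an attack that rewrites the tree from the top, without looking ahead. An attacker who looks ahead may do better. Let $W_n$ be the largest Wasserstein distance, for the Hamming metric, between the depth-$n$ leaf laws of two roots. Define $\beta=\lim_n W_n^{1/n}$.

**Proposition 2.** *Both limits exist, $W_n\ge\beta^n$, and $\overline\Delta_n(W_n)=0$. Moreover,*
$$(d|\lambda|)^n\le W_n\le d^n\|K^nD_0\|_\infty .$$
*An optimal policy of the pair MDP erases the root with mean budget at most $d^n\|K^nD_0\|_\infty$.*

## 4 Optimal Defense

We now show that these attacks are close to the best possible.

**Binary Channels.** The defender limits the effect of each corruption by capping its regression weights.

**Definition 5 (Capped Regression).** For $t>0$, let
$$\Phi(t)=\max_{w\in[0,t]^L}\big(2\,w\cdot\Theta-w^\top Cw\big).$$

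The solution of this convex program gives the defense. Its residuals tell the attacker which leaves to rewrite. Let $\operatorname{clip}_T$ denote projection onto $[-T,T]$.

**Proposition 3.** *Let $w$ attain $\Phi=\Phi(t)$, and let $T=\sqrt{2\,w\cdot\Theta}$.*

1. *The defense $f(y)=\frac12+\frac1{2T}\operatorname{clip}_T(w\cdot y)$ has advantage at least $\sqrt\Phi/8$ against every attack with mean budget $\Phi/(16t)$.*
2. *The set $A=\{v:(Cw)_v<\Theta_v/2\}$ satisfies $\Theta(A)\le\Phi/t$ and $\ell(L\setminus A)\le4\Phi$.*

Varying $t$ gives our first main result.

**Theorem 1.** *In the binary model, for every finite tree, all edge correlations, and every $B\ge0$,*
$$\tfrac1{16}\sqrt{\Gamma(16B)}\ \le\ \overline\Delta(B)\ \le\ \sqrt{2\,\Gamma(B)}.$$

**Remark 1 (Hard Budgets).** Observation 1 turns this into an exact criterion for any sequence of trees and any scale $B_n>0$. Some hard budget $o(B_n)$ drives the advantage to zero if and only if there are sets $A_n$ with $\Theta(A_n)=o(B_n)$ and $\ell(L\setminus A_n)\to0$.

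**General Channels.** For larger alphabets, votes no longer suffice. Instead, the defender searches for a typical history that explains the data with the fewest corruptions. A few subtrees may be ignored, since even clean data contains atypical ones. Let $M_{\min}$ be the smallest positive entry of $M$, and put $\delta=\sqrt{8\ln d/(dM_{\min})}$.

**Definition 6 (Parse).** A parse labels each vertex with a state or a wildcard $*$, subject to three rules.

- The root receives a state.
- Children of wildcards are wildcards.
- An internal vertex labeled $c$ has exactly $\lfloor(1-\delta)dM(c,c')\rfloor$ children labeled $c'$, for each $c'\in\Sigma$.

Its cost on $y$ is the number of non-wildcard leaves whose labels differ from $y$. The *parse decoder* returns the root label of a cheapest parse.

When two parses are laid over each other, the labels below each vertex nearly form a coupling of two rows of $M$. They therefore nearly form an action of the pair MDP. This is why looking ahead gains the attacker little at large degree.

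**Proposition 4.** *Suppose $\alpha>0$. There is a pseudometric $D$ on $\Sigma$ with $KD=\alpha D$ and $\max D=1$. Fix any such $D$, let $D_{\min}$ be its smallest positive value, and set*
$$\alpha'=\alpha-2(\delta+q/d)/D_{\min}.$$
*For all sufficiently large $d$, every $n$, and every root state $a$, the following holds with probability at least $1-q/d$. After any fewer than $\frac12D_{\min}(d\alpha')^n$ corruptions, the parse decoder returns a state $\hat a$ with $D(a,\hat a)=0$. The decoder runs in time $O(qd^2|L|)$.*

At a fixed degree, we use a different defense, obtained from the dual of the transport problem. When $\beta>\sqrt d$, the fluctuations of a dual function can be made comparable to the gap between its means.

**Theorem 2.** *In the general model,*
$$d|\lambda|\le\beta\le d\alpha\qquad\text{and}\qquad\beta\ge d\alpha-O_M\big(\sqrt{d\log d}\big).$$
*For every $b>\beta$, we have $\Delta_n(b^n)\to0$. If $\beta>\sqrt d$, then the breakdown rate exists and equals $\beta$.*

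The condition $\beta>\sqrt d$ holds for every channel above the Kesten–Stigum bound. It also holds at large degree for every channel with $\alpha>0$.

**Remark 2 (Spectral Channels).** For two-state channels and Potts channels, any two distinct rows have total variation distance $|\lambda|$. Hence $\alpha=|\lambda|$ and $\beta=d|\lambda|$ at every degree. The condition $\beta>\sqrt d$ cannot be dropped: a symmetric binary channel with $1<d\theta\le\sqrt d$ loses the root even without an attacker (Evans et al. 2000; Pemantle and Peres 2010).

## 5 Examples

### 5.1 Unequal Edges

In the binary model, $\Theta(L)$ is exactly the Wasserstein distance between the two leaf laws. One might expect it to be the breakdown point. Theorem 1 shows when this fails.

**Corollary 1.** *Suppose every internal vertex has $d$ children, with correlations $\theta_1,\dots,\theta_d$ satisfying $\sum_i\theta_i^2>1$. Then the breakdown rate is*
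$$b^*=\min_{1\le s<2}\Big(\sum_i\theta_i^s\Big)^{1/(2-s)}.$$

The minimum leaves $s=1$ exactly when $\big(\sum_i\theta_i\big)\ln\sum_i\theta_i+\sum_i\theta_i\ln\theta_i<0$. For instance, take two children with correlation $0.9$ and $10^4$ children with correlation $10^{-3}$. The Wasserstein distance is $11.8^n$, but $s=3/2$ gives $b^*<4.1$.

### 5.2 Posterior Inference

Hopkins and Li (2024) ask the defender to recover the clean posterior, and not only a correlated guess. On homogeneous trees, this is possible at the optimal scale.

**Corollary 2.** *Consider the $d$-ary tree with common correlation $\theta$ and $d\theta^2>1$. If $B_n=o((d\theta)^n)$, there is an estimator $\hat m$ such that*
$$\mathbb E\,\big|\hat m(Y)-\mathbb E[\sigma_o\mid\sigma_L]\big|\to0$$
*uniformly over attacks with mean budget $B_n$. If $B_n/(d\theta)^n\to\infty$, then $\Delta_n(B_n)\to0$.*

Running BP directly on the corrupted leaves does not achieve this.

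**Proposition 5.** *Fix $\theta\in(0,1)$ and $\eta\in(0,\theta/2)$. For all sufficiently large $d$ and every $n$, an attack with hard budget $\lceil(\theta/2+\eta)d\rceil^n$ makes BP favor the wrong root with probability at least $1-2/d$.*

### 5.3 A Channel with $\lambda=0$

On $\Sigma=\{1,2,3\}$, let
$$M=\begin{pmatrix}1/2&0&1/2\\1/3&1/3&1/3\\1/6&2/3&1/6\end{pmatrix}.$$
Every row of $M^2$ is uniform. So $\lambda=0$, and each leaf is independent of the root once $n\ge2$.

However, comparing cumulative distribution functions shows that $D(a,b)=|a-b|/2$ satisfies $KD=D/3$. Since $D_0/2\le D\le D_0$, we get $\alpha=1/3$. The breakdown rate at large degree is therefore $d/3-O(\sqrt{d\log d})$. Since $D$ is a metric, Proposition 4 identifies the root exactly.

## 6 Conclusions

We characterized the breakdown point for symmetric binary channels on all trees, where corruption is equivalent to priced deletion up to constants. For general channels, we proved a sharp exponent and showed that Markovian coupling determines it at large degree. Two questions remain. When $\beta\le\sqrt d$, Theorem 2 gives only an upper bound on the breakdown rate. When $\alpha>|\lambda|$, we do not have a closed form for $\beta$ at fixed $d$, or an efficient defense attaining it exactly.

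## References

- Abbe, E.; and Boix-Adserà, E. 2020. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Berger, N.; Kenyon, C.; Mossel, E.; and Peres, Y. 2005. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields.*
- Bhagoji, A. N.; Cullina, D.; and Mittal, P. 2019. Lower bounds on adversarial robustness from optimal transport. *NeurIPS.*
- Burdzy, K.; and Kendall, W. S. 2000. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*
- Evans, W.; Kenyon, C.; Peres, Y.; and Schulman, L. J. 2000. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*
- Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. *UAI.*
- Hopkins, S. B.; and Li, A. 2024. Adversarially-robust inference on trees via belief propagation. *COLT.* arXiv:2404.00768.
- Janson, S.; and Mossel, E. 2004. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*
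- Kesten, H.; and Stigum, B. P. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- Kontorovich, A. 2012. Obtaining measure concentration from Markov contraction. *Markov Process. Related Fields.*
- Lebowitz, J. L. 1974. GHS and other inequalities. *Comm. Math. Phys.*
- Lee, H. 2026. Robust reconstruction on trees with a growing alphabet. arXiv:2609.33263.
- Lemmens, B.; and Nussbaum, R. 2012. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press.
- Lyons, R. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.*
- Moitra, A.; Perry, W.; and Wein, A. S. 2016. How robust are reconstruction thresholds for community detection? *STOC.*
- Mossel, E. 2001. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*
- Mossel, E.; Neeman, J.; and Sly, A. 2016. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*
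- Mossel, E.; and Peres, Y. 2003. Information flow on trees. *Ann. Appl. Probab.*
- Moulos, V. 2021. Bicausal optimal transport for Markov chains via dynamic programming. *ISIT.*
- Pemantle, R.; and Peres, Y. 2010. The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.*
- Pydi, M. S.; and Jog, V. 2020. Adversarial risk via optimal transport and optimal couplings. *ICML.*
- Yu, Q.; and Polyanskiy, Y. 2022. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

## A Proofs for Optimal Attacks

The first lemma can be obtained from information percolation (Abbe and Boix-Adserà 2020) and the capacity bound of Lyons (1992). We give a direct proof.

**Lemma 1.** *For $U\subseteq L$, let $m=\mathbb E[\sigma_o\mid\sigma_U]$ and $x=\mathbb E m^2$. Then $x\le2\ell(U)$.*

*Proof.* Build the tree from single vertices by two operations: adding an edge above the root, and merging the roots of two trees that each have an edge. For a single vertex, $x=\ell\in\{0,1\}$. Adding an edge of correlation $\theta$ multiplies both $x$ and $\ell$ by $\theta^2$.

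Now merge two trees with quantities $m_i,x_i,\ell_i$. Note that $|m_i|<1$. The joint law of the observations has density $1+m_1m_2$ with respect to the product of its marginals, and $m=(m_1+m_2)/(1+m_1m_2)$. Write $\mathbb E_\otimes$ for the product law. Since $m_1$ is symmetrically distributed,
$$1-x=\mathbb E_\otimes\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}=\mathbb E_\otimes\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\ge(1-x_1)(1-x_2).$$

Let $S_i$ be the optimal linear statistic in tree $i$. Optimal scaling gives $\mathbb E[\sigma_oS_i]=\mathbb ES_i^2=\ell_i$, and conditional independence gives $\mathbb E[S_1S_2]=\ell_1\ell_2$. The statistic $S_1+S_2$ thus shows that $\ell\ge\ell_1+\ell_2-2\ell_1\ell_2$.

If some $\ell_i\ge1/2$, then $2\ell\ge2\ell_i\ge1\ge x$. Otherwise, by induction,
$$1-2\ell\le(1-2\ell_1)(1-2\ell_2)\le(1-x_1)(1-x_2)\le1-x.\qquad\square$$

**Proof of Proposition 1.** Let $U=L\setminus A$ and condition on $\sigma_U=y$. Let $m_v$ be the mean of $\sigma_v$ given only the leaves of $U$ in its subtree. These values are computed in one upward pass. The conditioned process is Markov down the tree, with transitions
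$$Q_v(z'\mid z)=\frac{(1+\theta_vzz')(1+m_vz')}{2(1+\theta_vzm_v)}.$$
As in Berger et al. (2005, Lemma 4.1), conditioning weakens each edge:
$$Q_v(+\mid+)-Q_v(+\mid-)=\frac{\theta_v(1-m_v^2)}{1-\theta_v^2m_v^2}\in[0,\theta_v].$$

If $\sigma_o=+$, the attacker does nothing. Otherwise, it sets $\sigma'_o=+$ and works downward. For a child $v$ of $u$, it takes the monotone coupling of $Q_v(\cdot\mid\sigma_u)$ and $Q_v(\cdot\mid\sigma'_u)$, and samples $\sigma'_v$ from this coupling given $\sigma_v$. It outputs $\sigma'_L$.

Agreement at $u$ forces agreement at $v$, and disagreement passes to $v$ with probability at most $\theta_v$. So a leaf $v\in A$ changes with probability at most $\Theta_v$. Leaves in $U$ have $m_v=\pm1$ and never change. The mean budget is thus at most $\Theta(A)$.

Given $y$, the output has the same law under both roots. Hence the total variation distance between the outputs equals that between the two laws of $\sigma_U$. This distance is $\mathbb E|m_o|$, which is at most $\sqrt{2\ell(U)}$ by Lemma 1. $\square$

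**Proof of Proposition 2.** The operator $K$ is monotone and positively homogeneous, and $K^nD_0$ vanishes on the diagonal. Thus $K^nD_0\le\|K^nD_0\|_\infty D_0$, and the sequence $\|K^nD_0\|_\infty$ is submultiplicative.

Next, couple level $n$ optimally, and then couple the depth-$k$ subtrees below it optimally and independently. Equal states cost nothing, so $W_{n+k}\le W_nW_k$. Fekete's lemma gives both limits and $W_n\ge\beta^n$.

Fix a reference state. The attacker can transport the leaf law of any root to that of the reference state at mean cost at most $W_n$. Hence $\overline\Delta_n(W_n)=0$.

One such transport applies an optimal policy of the pair MDP on every edge, independently given the parent pair. Both coordinates are broadcast processes, and each leaf disagrees with probability at most $\|K^nD_0\|_\infty$. This proves the upper bound and the last claim.

Finally, let $M\varphi=\lambda\varphi$ with $\varphi$ nonconstant, and choose $a,b$ maximizing $|\varphi(a)-\varphi(b)|$. The means of $\sum_{v\in L}\varphi(\sigma_v)$ under these roots differ by $(d|\lambda|)^n|\varphi(a)-\varphi(b)|$ in modulus. One changed leaf moves the sum by at most $|\varphi(a)-\varphi(b)|$. Therefore $W_n\ge(d|\lambda|)^n$. $\square$

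## B Proofs for Optimal Defense

Clipping preserves the signal of a vote even when that signal is much smaller than the noise.

**Lemma 2.** *In the binary model, let $S=w\cdot\sigma_L$ with $w\ge0$. For every $T>0$,*
$$\mathbb E[\sigma_o\operatorname{clip}_T(S)]\ge(w\cdot\Theta)\big(1-\mathbb ES^2/T^2\big).$$

*Proof.* Any four vertices of a tree, with repetitions allowed, can be paired by two edge-disjoint paths. Indeed, a pairing of least total length has this property. So $\mathbb E[\sigma_o\sigma_i\sigma_j\sigma_k]$ equals one of the nonnegative terms $\Theta_iC_{jk}$, $\Theta_jC_{ik}$, $\Theta_kC_{ij}$. It is at most their sum, which is the tree case of the inequality of Lebowitz (1974). Summing gives
$$\mathbb E[\sigma_oS^3]\le3(w\cdot\Theta)\,\mathbb ES^2.$$

The function $g(z)=\operatorname{clip}_T(z)-z+z^3/(3T^2)$ is nondecreasing. The monotone coupling from Proposition 1, with $U=\emptyset$, therefore gives $\mathbb E[\sigma_og(S)]\ge0$. Combining the two inequalities proves the lemma. $\square$

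**Proof of Proposition 3.** Let $r=\Theta-Cw$ and $\mu=w\cdot\Theta$. By optimality, $r_v>0$ implies $w_v=t$, and $r_v<0$ implies $w_v=0$. Hence $w\cdot r=t\sum_v(r_v)_+\ge0$. Since $\mu=w^\top Cw+w\cdot r$ and $\Phi=w^\top Cw+2w\cdot r$, we have
$$w^\top Cw\le\mu\le\Phi\le2\mu.$$

For the first claim, let $F(y)=\operatorname{clip}_T(w\cdot y)$. Lemma 2 with $T^2=2\mu$ gives $\mathbb E_+F-\mathbb E_-F\ge\mu$ on clean data. Each corruption changes $F$ by at most $2t$. Across the two roots, an attack reduces the gap by at most $4t\cdot\Phi/(16t)\le\mu/2$. The advantage is thus at least
$$\frac{\mu}{4T}=\frac{\sqrt\mu}{4\sqrt2}\ge\frac{\sqrt\Phi}{8}.$$

For the second claim, every $v\in A$ has $\Theta_v<2r_v$. So $\Theta(A)\le2w\cdot r/t\le\Phi/t$. For any $z\ge0$ supported outside $A$, Cauchy–Schwarz gives
$$(z\cdot\Theta)^2\le(2z^\top Cw)^2\le4(z^\top Cz)(w^\top Cw).$$
Hence $\ell(L\setminus A)\le4\Phi$. $\square$

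**Proof of Theorem 1.** The upper bound is Proposition 1. The lower bound is trivial if $16B\ge\Theta(L)$, since then $\Gamma(16B)=0$.

Suppose $0<16B<\Theta(L)$. The function $\Phi(t)/t$ is continuous. It tends to $2\Theta(L)$ as $t\to0$, and to $0$ as $t\to\infty$ because $\Phi\le1$. Choose $t$ with $\Phi(t)/t=16B$. Proposition 3 gives $\Gamma(16B)\le4\Phi$ and
$$\overline\Delta(B)\ge\sqrt\Phi/8\ge\sqrt{\Gamma(16B)}/16.$$
The case $B=0$ follows because $\overline\Delta$ is nonincreasing and $\Gamma$ is constant near zero. $\square$

**Proof of Proposition 4.**

*Existence of $D$.* We use the standard perturbation argument of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum 2012). The operator $K$ is continuous, and it preserves pseudometrics by gluing couplings. Pseudometrics whose entries sum to one form a compact convex set. For $\eta>0$, Brouwer's theorem gives $D_\eta$ in this set with
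$$KD_\eta+\eta D_0=\alpha_\eta D_\eta.$$
Then $D_0\le(\alpha_\eta/\eta)D_\eta$ and $KD_\eta\le\alpha_\eta D_\eta$, which imply $\alpha\le\alpha_\eta$. A subsequential limit as $\eta\to0$ gives $D\ne0$ with $KD=\alpha_*D$ and $\alpha_*\ge\alpha$. Since $D\le D_0$, we have $\alpha_*^nD\le K^nD_0$, so $\alpha_*=\alpha$. Rescale to make $\max D=1$.

From now on, take $d$ large enough that $\delta<1$, $q/d\le\delta/2$, and $\alpha'>0$.

*Clean data has a parse.* Call every leaf *good*. Call an internal vertex in state $c$ good if it has at least $\lfloor(1-\delta)dM(c,c')\rfloor$ good children in state $c'$, for every $c'$. We claim that each vertex is good with probability at least $1-q/d$, given its state.

By induction on height, the number of good children in state $c'$ is binomial with mean at least $(1-\delta/2)dM(c,c')$. When $M(c,c')>0$, the Chernoff bound shows that it falls short with probability at most
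$$\exp\big(-\delta^2dM(c,c')/8\big)\le1/d.$$
A union bound over $c'$ proves the claim. If the root is good, recursively keeping the required numbers of good children gives a parse with the true root label and zero cost on $\sigma_L$.

*Parses are far apart.* Say that two parses *conflict* at a leaf if they give it different states, neither being a wildcard. We claim that parses of height $h$ with root labels $a,b$ conflict on at least $(d\alpha')^hD(a,b)$ leaves.

This is clear if $h=0$ or $D(a,b)=0$. Otherwise, let $\pi(c,c')$ be the fraction of the root's children labeled $c$ in the first parse and $c'$ in the second. Its marginals are at most $M_a$ and $M_b$ entrywise. Each parse has at most $\delta d+q$ wildcard children, so $\pi$ has mass at least $1-2(\delta+q/d)$. Complete $\pi$ to a coupling by adding the missing mass. Since $D\le1$,
$$\sum_{c,c'}\pi(c,c')D(c,c')\ge(KD)(a,b)-2(\delta+q/d)\ge\alpha'D(a,b).$$
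Summing the induction hypothesis over the children proves the claim.

*Decoding.* Suppose the root is good and $B$ leaves are corrupted. The true parse and the cheapest parse each cost at most $B$, so they conflict on at most $2B$ leaves. If $2B<D_{\min}(d\alpha')^n$, their root labels must be at distance zero.

The cheapest cost for a vertex and a label is an assignment problem between its $d$ children and $d$ label slots. Wildcard slots cost zero. Solving these problems from the bottom up takes $O(qd^3)$ time per internal vertex, and there are $O(|L|/d)$ such vertices. $\square$

**Proof of Theorem 2.** Proposition 2 gives $d|\lambda|\le\beta\le d\alpha$. Together with Observation 1, it also gives $\Delta_n(b^n)\le2W_n/b^n\to0$ for $b>\beta$.

The large-degree bound is trivial if $\alpha=0$. Otherwise, take two root states at $D$-distance one. Under any coupling, both leaf configurations have zero-cost parses with their true root labels with probability at least $1-2q/d$. Hence $W_n\ge(1-2q/d)(d\alpha')^n$ for large $d$, and
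$$\beta\ge d\alpha'=d\alpha-O_M\big(\sqrt{d\log d}\big).$$

It remains to construct a defense when $\beta>\sqrt d$. Fix $\gamma\in(\sqrt d,\beta)$. Call a depth $k$ a *record* if $W_j\gamma^{-j}\le W_k\gamma^{-k}$ for all $j\le k$, where $W_0=1$.

*Record depths.* Let $k$ be a record. Kantorovich duality gives states $a,a'$ and a $1$-Lipschitz function $g$ of the depth-$k$ leaves with
$$\mathbb E_ag=W_k/2,\qquad\mathbb E_{a'}g=-W_k/2.$$
We bound its variance by the usual martingale method for Markov trees (see Kontorovich 2012).

Fix the root and reveal the other states in breadth-first order. Given the earlier states, the state of a vertex at depth $j$ affects only the law of the leaves below it. Those leaves are conditionally independent of the others. So its martingale increment has absolute value at most $W_{k-j}\le\gamma^{-j}W_k$. Under either root,
$$\mathbb Eg^2\le RW_k^2,\qquad\text{where } R=\sum_{j\ge0}(d/\gamma^2)^j<\infty.$$

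Let $T=RW_k$. Since $|z-\operatorname{clip}_T(z)|\le z^2/(4T)$, clipping moves each mean by at most $W_k/4$. Thus $f_k=\frac12+\frac1{2T}\operatorname{clip}_T(g)$ has clean advantage at least $1/(4R)$. It is $1/(2RW_k)$-Lipschitz.

*All depths.* We have $\ln(W_j\gamma^{-j})=j\ln(\beta/\gamma)+o(j)$. So for each $\eta>0$ and all large $n$, a maximizer of this quantity over $j\le(1+\eta)n$ exceeds $n$. Such a maximizer is a record. Hence the first record $k\ge n$ satisfies $k=n+o(n)$.

Given depth-$n$ leaves $y$, simulate $k-n$ more levels of broadcasting from $y$, and let $f(y)$ be the expected value of $f_k$. This preserves the clean advantage. Changing one entry of $y$ affects at most $d^{k-n}$ simulated leaves. Since $W_k\ge\beta^k\ge\beta^n$,
$$\Delta_n(b^n)\ge\frac1{4R}-\frac{b^nd^{k-n}}{R\beta^n}\longrightarrow\frac1{4R}\qquad\text{for every }0<b<\beta.\qquad\square$$

## C Proofs for Examples

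**Proof of Corollary 1.** First let $b>b^*$. Choose $s\in[1,2)$ with $\zeta=b^{s-2}\sum_i\theta_i^s<1$, and set $A=\{v\in L:\Theta_v>b^{-n}\}$. Since $\sum_{v\in L}\Theta_v^s=(\sum_i\theta_i^s)^n$,
$$\Theta(A)\le b^n\zeta^n,\qquad\ell(L\setminus A)\le\sum_{v\in L\setminus A}\Theta_v^2\le\zeta^n.$$
Here we used $w^\top Cw\ge\|w\|_2^2$ for $w\ge0$. Theorem 1 and Observation 1 give $\Delta_n(b^n)\le\sqrt{2\zeta^n}+2\zeta^n\to0$.

Now let $b<b^*$. Define
$$\psi(s)=\ln\sum_i\theta_i^s,\qquad e_k(s)=\psi(s)+(k-s)\psi'(s)\quad(k=1,2).$$
Since $\psi$ is convex, $e_2$ is nondecreasing on $[1,2]$. Also $e_2(2)>0$, and the derivative of $\psi(s)/(2-s)$ is $e_2(s)/(2-s)^2$. So the minimum defining $b^*$ is attained at $s_*=\inf\{s\in[1,2]:e_2(s)>0\}$.

Either $s_*=1$ or $e_2(s_*)=0$. In both cases, $e_1(s_*)=\psi(s_*)/(2-s_*)=\ln b^*$. We can therefore fix $s$ slightly above $s_*$ with $e_2(s)>0$ and $e_1(s)>\ln b$.

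Walk down the infinite tree, choosing child $i$ with probability proportional to $\theta_i^s$. Let $u_j$ be the vertex at depth $j$, and let $\nu(u)$ be the probability of visiting $u$. Then $\ln(\Theta_{u_j}^k/\nu(u_j))$ is a random walk with drift $e_k(s)$. By the strong law, there are constants $\eta,H>0$ such that, with probability at least $3/4$,
$$\nu(u_j)\le He^{-\eta j}\min\{\Theta_{u_j}^2,\ b^{-j}\Theta_{u_j}\}\qquad\text{for all }j\ge0.$$
Let $G$ be the set of depth-$n$ leaves whose paths satisfy these bounds for $j\le n$.

Suppose $\Theta(A)\le16b^n$. Then $\nu(G\cap A)\le16He^{-\eta n}\le1/4$ for large $n$. Put $w_v=\nu(v)/\Theta_v$ on $G\setminus A$, and zero elsewhere. Then $w\cdot\Theta\ge1/2$. If $u$ is the last common ancestor of $v$ and $v'$, then $C_{vv'}=\Theta_v\Theta_{v'}/\Theta_u^2$. Hence
$$w^\top Cw\le\sum_{v\in G}\nu(v)\sum_{u\text{ on the path to }v}\frac{\nu(u)}{\Theta_u^2}\le\frac H{1-e^{-\eta}}.$$
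So $\Gamma(16b^n)$ is bounded away from zero, and Theorem 1 completes the proof. $\square$

**Proof of Corollary 2.** The negative claim follows from Proposition 1 with $A=L$ and Observation 1.

For the positive claim, we use Theorem 1 of Yu and Polyanskiy (2022). Suppose the depth-$k$ states are observed through independent binary symmetric channels of correlation $\eta\in(0,1]$. Their theorem says that the law of the root's log-likelihood ratio converges weakly, as $k\to\infty$, to a limit that does not depend on $\eta$. In particular, the second moment $x_k(\eta)$ of the posterior mean has a limit that does not depend on $\eta$.

Choose $k\le n$ tending to infinity so slowly that $B_n(d\theta)^{k-n}\to0$. For each vertex $u$ at depth $k$, let $Z_u$ be the sum of its leaves divided by $(d\theta)^{n-k}$. On clean data,
$$\mathbb E[\sigma_uZ_u]=1,\qquad\mathbb EZ_u^2\le V:=\sum_{j\ge0}(d\theta^2)^{-j}.$$
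Set $T=\sqrt{2V}$, and draw independent signs $\xi_u$ with means $\operatorname{clip}_T(Z_u)/T$. By symmetry and Lemma 2, on clean data these are independent binary symmetric observations of the $\sigma_u$. Their correlation is at least $\eta=1/(2T)$. The estimator runs BP on these signs and returns the posterior mean $\tilde m$.

Let $m=\mathbb E[\sigma_o\mid\sigma_L]$. On clean data, $\tilde m=\mathbb E[m\mid\xi]$. Since extra noise can only reduce $\mathbb E\tilde m^2$,
$$\mathbb E(m-\tilde m)^2=\mathbb Em^2-\mathbb E\tilde m^2\le x_n(1)-x_k(\eta)\to0.$$
Now generate the clean and attacked signs from the same uniform random variables. The probability that any sign changes is at most $B_n(d\theta)^{k-n}/T\to0$. Averaging over these variables gives a deterministic $\hat m$ with no larger error. $\square$

**Proof of Proposition 5.** Use the good vertices from the proof of Proposition 4. The root is good with probability at least $1-2/d$. Suppose it is good and, by symmetry, in state $+$. As $d\to\infty$, every good internal vertex has at least $(\frac{1+\theta}2-o(1))d$ good children of its own sign, and at least $(\frac{1-\theta}2-o(1))d$ of the opposite sign.

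Let $k=\lceil(\theta/2+\eta)d\rceil$. Mark the root, and recursively mark $k$ good children in state $+$ below each marked internal vertex. The attacker flips the $k^n$ marked leaves.

Call a vertex *low* if it is marked, or if it is a good child in state $-$ of a low vertex. Every low leaf now shows $-$. For large $d$, every low internal vertex has at least $(1+\eta)d/2$ low children.

BP computes its beliefs by $\operatorname{artanh}m_u=\sum_v\operatorname{artanh}(\theta m_v)$, summing over the children of $u$. Choose $z\in(0,1)$ close enough to one that
$$\kappa=\tfrac{1+\eta}2\operatorname{artanh}(\theta z)-\tfrac{1-\eta}2\operatorname{artanh}\theta>0.$$
Once $\tanh(\kappa d)\ge z$, induction on height gives $m_u\le-z$ at every low vertex. In particular, $m_o<0$. $\square$
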